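# OPTIMAL SAMPLE SIZES FOR THE DETECTION OF ABNORMAL BEHAVIOR IN METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We are given $n$ observations from an unknown distribution $\mu$ and $m$ observations from an unknown distribution $\nu$ on a separable metric space. We must decide whether $\nu\le K\mu$, or whether $\nu$ has mass at least $\delta$ at distance more than $\rho$ from the support of $\mu$. Let $K\ge2$ and $\delta\le1/2$, and let $N\ge 2$ be the $\rho$-packing number of the space. Up to absolute constants, both error probabilities can be kept at most $1/4$ if and only if $m\gtrsim1/\delta$ and $n\gtrsim KN/(\delta\log(2+\min(N,m\delta)))$. For $m=n$ and $N\ge(\log n)^{10}$, the bound is attained by a rule that is given only $K$ and the interpoint distances. The method also gives the optimal detection rate $(n\log n)^{-2/(d+1)}$ for convex supports in the unit ball of $\mathbb R^d$, $d\ge2$, when $m=n$, $K$ is fixed and the abnormal distribution has a bounded density.

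**1. Introduction.** A machine that is known to be sound can be measured many times, but the ways in which it may later fail can rarely be listed in advance. Nor is every change a failure: under a different load, the machine may visit its usual states with different frequencies. An alarm is wanted when it enters states that it never occupies in normal operation.

Let the normal measurements $X_1,\dots,X_n$ have distribution $\mu$ with support $S$, and let the new measurements $Y_1,\dots,Y_m$ have distribution $\nu$. All are independent and take values in a separable metric space $\mathcal X$. We write $A(y,\rho)$ for the closed ball with center $y$ and radius $\rho$.

Devroye and Wise [5] posed the problem of deciding whether the support of $\nu$ is contained in $S$. Their rule counts the $Y_i$ that fall outside $\bigcup_l A(X_l,\rho)$. To control false alarms they assumed that $\nu$ is at most a constant multiple of $\mu$ on balls centered in $S$. In $\mathbb R^d$, by the Besicovitch covering theorem, their hypothesis of normal behavior amounts to

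$$H_0:\qquad \nu(B)\le K\mu(B)\quad\text{for all Borel sets }B.$$

Their theorems are asymptotic and do not say how many measurements are needed.

Our first problem is to find that number. We fix a resolution $\rho$ and take as the alternative

$$H_1:\qquad \nu\{y:\operatorname{dist}(y,S)>\rho\}\ge\delta .$$

Let $N$ be the largest number of points of $\mathcal X$ with all mutual distances greater than $\rho$. For $N\ge2$, $K\ge2$ and $\delta\le1/2$, we show that the conditions

$$m\gtrsim\frac1\delta,\qquad n\gtrsim\frac{KN}{\delta\,\log(2+\min(N,m\delta))}\tag{1}$$

are sufficient (§2) and necessary (§3) for both error probabilities to be at most $1/4$. The constants are absolute, so the space enters only through its packing number. The counting rule, with any radius up to $\rho$, needs $n\gtrsim KN/\delta$ however large $m$ is.

Logarithmic gains of this kind are well known on finite sets. They rest on signed weights, which go back to Good and Toulmin [8], and were obtained for the number of unseen symbols by Valiant and Valiant [18], Wu and Yang [20], and Orlitsky, Suresh and Wu [15]. Closest to (1) are the tests of support size of Ferreira Pinto and Harms [7] and Wang [19], and the estimate of $\sum_x(\nu\{x\}-K\mu\{x\})^+$ of Liu and Oh [13]. We take from this literature the use of signed weights for upper bounds and of moment matching for lower bounds. In metric spaces, detection with a separation distance was studied by Kontorovich, Hendler and Menahem [11]. The mass left uncovered by the balls has been bounded or estimated by Berend and Kontorovich [2], Maurer [14], and Chatterjee, Diaconis and Holmes [4].

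Cutting $\mathcal X$ into cells of diameter $\rho$ and applying a result for finite sets does not give (1). In the Euclidean cube, for small $\rho$, the isodiametric inequality and the sphere packing bound of [10] show that the number of cells exceeds $N$ by a factor exponential in $d$. We therefore work with overlapping balls. Their occupancy counts can be strongly dependent, since one rare point may lie in all of them [14], and signed weights magnify such fluctuations. Our rule examines only a small number of suspicious balls, and deletes from each the part already examined. The counts become independent, and a packing argument shows that the deletion costs little.

Our second problem is detection when $\rho$, $\delta$ and $N$ are not given. In §4 we treat the case $m=n$ of [5]. A single rule, depending only on $K$, has false alarm probability $O(1/n)$ in every separable metric space. It attains (1) at every resolution at which $N\ge(\log n)^{10}$, and only the packing number of the support of $\nu$ matters for its power. In §5 we solve two problems in $\mathbb R^d$ that involve no resolution. We do not determine the optimal sample sizes for $K<2$, or their dependence on the error probability.

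**2. Detection at a given resolution.** We allow neighborhoods more general than balls. For $1\le j\le J$ and $y\in\mathcal X$, let $A_j(y)$ be a set containing $y$, with $\{(y,x):x\in A_j(y)\}$ Borel. A set $F$ is *$j$-separated* if $x\notin A_j(y)$ for all distinct $x,y\in F$. Assume that $j$-separated sets have at most $N_j$ points, and put $N=\sum_jN_j$.

Call $y$ *abnormal* if $\mu(A_j(y))=0$ for some $j$, and let $\theta$ be the $\nu$-measure of the abnormal points. If $J=1$ and $A_1(y)=A(y,\rho)$, we may take $N$ to be the packing number, and $H_1$ implies $\theta\ge\delta$.

LEMMA 1. *For every finite measure $\lambda$ and all $s,t>0$,*

$$\sum_j\int e^{-t\lambda(A_j(y))}\lambda(dy)\le \frac Nt,\tag{2}$$

$$\sum_j\lambda\{y:\lambda(A_j(y))\le s\}\le eNs,\tag{3}$$

$$\sum_j\int \lambda(A_j(y))\,e^{-t\lambda(A_j(y))}\lambda(dy)\le \frac{2N}{t^2}.\tag{4}$$

*It suffices that $N_j$ bound the size of the $j$-separated subsets of the support of $\lambda$.*

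*Proof.* In a Poisson process of intensity $t\lambda$, consider the points $y$ for which $A_j(y)$ contains no other point of the process. They are distinct, since $y\in A_j(y)$, and they form a $j$-separated set. By the Mecke formula [12], their expected number is $t\int e^{-t\lambda(A_j(y))}\lambda(dy)$. This proves (2). Taking $t=1/s$ gives (3). Finally, (4) follows from (2) and the inequality $qe^{-tq}\le(2/(et))e^{-tq/2}$. Q.E.D.

LEMMA 2. *For every integer $L\ge1$ there are numbers $w_L(0),w_L(1),\dots$, bounded in absolute value by $9^L$, and a random variable $\tau>0$ with mean $3/(2L+1)$, such that*

$$\varphi(s):=\sum_{k\ge0}w_L(k)\,e^{-s}\frac{s^k}{k!}=P\{\tau\ge s\},\qquad s\ge0 .$$

*Proof.* The Laguerre polynomials $\ell_k(u)=\sum_i\binom ki(-u)^i/i!$ are orthonormal for $e^{-u}du$ on $(0,\infty)$, and satisfy $u\ell_k=(2k+1)\ell_k-(k+1)\ell_{k+1}-k\ell_{k-1}$ [17]. Put $c_k=\max(L-k,0)$ and $Q=\sum_kc_k\ell_k$. Then

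$$\gamma:=\int_0^\infty Q^2e^{-u}du=\sum_kc_k^2=\frac{L(L+1)(2L+1)}6$$

and

$$\int_0^\infty uQ^2e^{-u}du=\sum_k(k+1)(c_k-c_{k+1})^2=\frac{L(L+1)}2 .$$

Let $\tau$ have density $Q^2e^{-u}/\gamma$. It has the stated mean.

Write $Q^2=\sum_ia_iu^i$. Since $\int_s^\infty u^ie^{-u}du=i!\,e^{-s}\sum_{k\le i}s^k/k!$, the identity holds with $w_L(k)=\gamma^{-1}\sum_{i\ge k}a_i\,i!$. By $\binom{i+j}i\le2^{i+j}$ and the Cauchy–Schwarz inequality,

$$\sum_i|a_i|\,i!\le\sum_{k,l}c_kc_l\sum_{i,j}\binom ki\binom lj\binom{i+j}i\le\Big(\sum_kc_k3^k\Big)^2\le9^L\gamma .\qquad\text{Q.E.D.}$$

For $L=1$ the weight is the indicator of an empty ball, as in the counting rule. For $L=2$ the weights are $1,-4/5,2/5,0,\dots$. In all cases $\varphi$ decreases from $\varphi(0)=1$ to zero.

Apply (3) to the restriction of $\nu$ to the complement of a Borel set $H$, put $s=\tau/t$, and take expectations. We obtain

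$$\sum_j\int_{H^c}\varphi\big(t\,\nu(A_j(y)\setminus H)\big)\,\nu(dy)\le\frac{eN\,E\tau}{t}\le\frac{5N}{tL}.\tag{5}$$

The bound does not depend on $H$. This is what allows us to delete sets that have already been examined.

We now describe the rule. With a constant $a\ge1$ to be chosen, put

$$\Lambda=\log(2+\min(N,m\delta)),\quad L=\lceil\Lambda/20\rceil,\quad M=ae^{\Lambda/2},\quad k=\lceil M/\delta\rceil .$$

Take two consecutive blocks of the $X_l$, whose lengths are independent Poisson variables with mean $n/4$. They form independent Poisson processes $\Pi_0,\Pi_1$ of intensity $n\mu/4$. More than $n$ observations are called for with probability at most $2/n$, and in that case we decide arbitrarily. In the analysis we regard the sequence $X_l$ as infinite and add $2/n$ to the error probabilities.

For $1\le i\le k$ let $\mathcal J_i=\{j:\Pi_0(A_j(Y_i))=0\}$. Call $i$ *doubtful* if $1\le|\mathcal J_i|\le L$, and let $D$ be the number of doubtful indices. Let $H^{(i)}$ be the union of the sets $A_j(Y_l)$ over doubtful $l<i$ and $j\in\mathcal J_l$. Define

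$$Z_i=\begin{cases}1,&|\mathcal J_i|>L,\\[2pt] \displaystyle\sum_{j\in\mathcal J_i}w_L\big(\Pi_1(A_j(Y_i)\setminus H^{(i)})\big),&|\mathcal J_i|\le L.\end{cases}$$

The rule gives an alarm if $D>ML$ or $\sum_{i\le k}Z_i\ge M/2$.

THEOREM 1. *For every $\varepsilon>0$ there are constants $a$ and $C$, depending only on $\varepsilon$, with the following property. Let $K\ge1$, $0<\delta\le1$, and*

$$m\ge\frac C\delta,\qquad n\ge\frac{CKN}{\delta\,\log(2+\min(N,m\delta))}.$$

*Then the probability of an alarm is at most $\varepsilon$ whenever $\nu\le K\mu$, and at least $1-\varepsilon$ whenever $\theta\ge\delta$.*

*Proof.* If $C$ is large in terms of $a$, then $M\le a\sqrt{2+m\delta}\le m\delta$, so $k\le m$. Also $M\le k\delta\le2M$ and $n\ge C/2$. Put $t=n/(4K)$ and $\eta=80/C$. The condition on $n$ gives

$$N/t\le\eta\delta L.\tag{6}$$

Since $9^L\le9e^{0.11\Lambda}$ and $e^\Lambda\le3N$, there is an absolute constant $C_1$ with

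$$L^3\,81^L\le C_1M/a,\qquad ML^3\le C_1aN.\tag{7}$$

Condition on $\Pi_0$ and $Y_1,\dots,Y_k$, and let $\bar Z_i$ be the conditional mean of $Z_i$. When $|\mathcal J_i|\le L$, Lemma 2 gives

$$\bar Z_i=\sum_{j\in\mathcal J_i}\varphi\big(\tfrac n4\,\mu(A_j(Y_i)\setminus H^{(i)})\big).$$

Different doubtful indices use $\Pi_1$ on disjoint sets. Their scores are therefore conditionally independent, and each is bounded in absolute value by $L9^L$. The other scores are conditionally constant. By Chebyshev's inequality and (7), for any $\mu$ and $\nu$,

$$P\Big\{D\le ML,\ \Big|\sum_i(Z_i-\bar Z_i)\Big|\ge\frac M4\Big\}\le\frac{16L^3\,81^L}{M}\le\frac{16C_1}a.\tag{8}$$

Suppose that $\theta\ge\delta$. Every $\bar Z_i$ is nonnegative, and almost surely $\bar Z_i\ge1$ when $Y_i$ is abnormal. The number of abnormal $Y_i$ is stochastically at least binomial $(k,\delta)$, so it is less than $3M/4$ with probability at most $32/M$. By (8), the alarm is missed with probability at most $(32+16C_1)/a$.

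Suppose next that $\nu\le K\mu$, so that $n\mu/4\ge t\nu$. By (2) and (6), $E|\mathcal J_i|\le\eta\delta L$. Hence

$$P\{|\mathcal J_i|>L\}\le\eta\delta,\qquad P\{D>ML\}\le2\eta .$$

By (4), (6) and (7),

$$L\,E\nu(H^{(i)})\le\frac{2LkN}{t^2}\le\frac{4\eta^2\delta ML^3}N\le4C_1a\eta^2\delta\le\eta\delta,$$

provided that $C$ is large in terms of $a$. Since $\varphi$ is decreasing with values in $[0,1]$,

$$\bar Z_i\le I_{\{|\mathcal J_i|>L\}}+L\,I_{\{Y_i\in H^{(i)}\}}+I_{\{Y_i\notin H^{(i)}\}}\sum_{j=1}^J\varphi\big(t\,\nu(A_j(Y_i)\setminus H^{(i)})\big).$$

The set $H^{(i)}$ is determined by $\Pi_0,Y_1,\dots,Y_{i-1}$, which are independent of $Y_i$. Thus (5) and (6) give $E\bar Z_i\le7\eta\delta$, and

$$P\Big\{\sum_i\bar Z_i\ge M/4\Big\}\le56\eta .$$

By (8), a false alarm has probability at most $58\eta+16C_1/a$. Choose first $a$ and then $C$ large. Q.E.D.

**3. A family of counterexamples.** We now construct pairs of distributions that no rule, randomized or not, can separate with fewer observations.

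THEOREM 2. *Let $K\ge2$, $0<\delta\le1/2$ and $R\ge1$, and let $\sigma_0,\dots,\sigma_R$ be mutually singular probability measures. Consider the pairs $\mu=\sum p_i\sigma_i$, $\nu=\sum q_i\sigma_i$ with $p_0>0$ and $q_i\le3\delta/R$ for $i\ge1$. Suppose that, on these pairs, a rule gives an alarm with probability at most $1/4$ when $\nu\le K\mu$, and at least $3/4$ when $\sum_{i:p_i=0}q_i\ge\delta$. Then, for an absolute constant $c>0$,*

$$m\ge\frac1{2\delta},\qquad n\ge\frac{cKR}{\delta\,\log(2+\min(R,m\delta))}.$$

*Proof.* Put $\pi_x=(1-x)\sigma_0+(x/R)\sum_{i\ge1}\sigma_i$. The rule must separate the pair $(\pi_0,\pi_\delta)$ from both $(\pi_0,\pi_0)$ and $(\pi_{\delta/K},\pi_\delta)$. The total variation distances between the corresponding laws of the data are at most $m\delta$ and $n\delta/K$. Hence $m\ge1/(2\delta)$ and $n\ge K/(2\delta)$. It remains to treat $R$ larger than an absolute constant.

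Let $L=\lceil\log_2(1000(2+\min(R,m\delta)))\rceil$. We first construct two random variables whose first $L$ moments agree. For $0\le k\le L$ put

$$u_k=10+1000L^2\sin^2\frac{\pi k}{2L}\ \ge\ 10+1000k^2 .$$

Let $e_k=(-1)^k$ for $0<k<L$, and $e_k=(-1)^k/2$ for $k=0,L$. We have $\sum_ke_k\cos(\pi jk/L)=0$ for $0\le j<L$, and so $\sum_ke_kf(u_k)=0$ for every polynomial $f$ of degree less than $L$.

Let $\xi$ be the signed measure with mass $e_k/(u_k(u_k-1))$ at each $u_k$, and with

$$\xi\{0\}=\sum_k\frac{e_k}{u_k},\qquad \xi\{1\}=-\sum_k\frac{e_k}{u_k-1}.$$

It annihilates $u$, $u-1$ and every $u(u-1)f(u)$ with $\deg f<L$. It therefore annihilates all polynomials of degree at most $L+1$.

The sums are alternating, so $\xi\{0\}\ge1/20-10^{-3}$ and $1/18-10^{-3}\le-\xi\{1\}\le1/18$. The common mass of the negative and positive parts of $\xi$ thus lies between $0.054$ and $0.0556$. After normalization, let these parts be the laws of $U$ and $V$, respectively. Both variables are bounded by $b=1010L^2$, and

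$$U\ge1,\qquad P\{V=0\}\ge0.88,\qquad EV=EU\le1+\frac1{0.054}\sum_{k\text{ odd}}\frac1{u_k}\le1.03 .$$

Next we define two priors. In both, the pairs $(G_i,F_i)$, $1\le i\le R$, are independent, and $G_i$ equals $0$ or $1$ with probability $1/2$ each. Under the first prior, $F_i$ is distributed as $U$ if $G_i=1$ and as $V$ if $G_i=0$. Under the second, $U$ and $V$ are interchanged. With $s=5\delta/4\le5/8$, put

$$\tilde\nu=(1-s)\sigma_0+\frac{2s}R\sum_{i\ge1} G_i\sigma_i,\qquad \tilde\mu=\Big(1-\frac{2.2\,s\,EU}K\Big)\sigma_0+\frac{2.2\,s}{KR}\sum_{i\ge1} F_i\sigma_i .$$

Let $\nu$ and $\mu$ be their normalizations. The total masses have mean one and variance $O(b^2/R)=O(\log^4R/R)$. Thus both lie in $[0.96,1.04]$ except with probability $o(1)$, uniformly as $R\to\infty$. In that event $q_i\le3\delta/R$ for $i\ge1$.

Under the first prior, $1.1\tilde\nu\le K\tilde\mu$, because $U\ge1$ and $1.1(1-s)+2.2\,s\,EU<2$. Since $1.04/0.96<1.1$, we have $\nu\le K\mu$ except with probability $o(1)$. Under the second prior, except with probability $o(1)$, at least $0.42R$ indices have $G_i=1$ and $F_i=0$, and

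$$\sum_{i:p_i=0}q_i\ge0.84\,s/1.04\ge\delta .$$

Now observe Poisson processes of intensities $100n\tilde\mu$ and $100m\tilde\nu$, and apply the rule to $n$ and $m$ of their points, drawn at random without replacement. When the masses are at least $0.96$, Chebyshev's inequality shows that too few points are available with probability at most $0.022$. For large $R$, the resulting test between the priors has error probabilities at most $0.3$. The total variation distance $\Delta$ between the two laws of the processes is therefore at least $0.4$.

To bound $\Delta$ from above, it suffices to consider the numbers of points contributed by each $\sigma_i$. These pairs of counts are independent over $i$, and for $i=0$ their law is the same under both priors. Put $x=275n\delta/(KR)$ and $y=250m\delta/R$. Write $\mathcal P_z$ for the Poisson law with mean $z$, and let $Q_U=E\mathcal P_{xU}$ and $Q_V=E\mathcal P_{xV}$. For $i\ge1$ the two laws differ by $\frac12(Q_U-Q_V)\otimes(\mathcal P_y-\mathcal P_0)$. Hence

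$$\Delta\le250\min(R,m\delta)\sum_k|Q_U\{k\}-Q_V\{k\}| .$$

Expanding the exponentials and using the equality of moments, we find

$$\sum_k|Q_U\{k\}-Q_V\{k\}|\le\sum_{k+j>L}\frac{(xb)^{k+j}}{k!\,j!}=\sum_{l>L}\frac{(2xb)^l}{l!}.$$

If $xb\le L/(4e)$, the last sum is at most $2^{-L}$, and then $\Delta\le1/4$. This is impossible, so $x>1/(4040\,eL)$, which is the required bound on $n$. Q.E.D.

COROLLARY 1. *Let $\mathcal X$ be a separable metric space with $\rho$-packing number $N\ge2$, and let $K\ge2$ and $0<\delta\le1/2$. If $N<\infty$, then (1) is necessary and sufficient, up to absolute constants, for the existence of a rule that separates $H_0$ from $H_1$ with both error probabilities at most $1/4$. If $N=\infty$, there is no such rule for any $n$ and $m$.*

*Proof.* Sufficiency is Theorem 1. For necessity, let the $\sigma_i$ be unit masses at $R+1$ points with mutual distances greater than $\rho$. Take $R=N-1$, or let $R\to\infty$ if $N=\infty$. Q.E.D.

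The same points show what is lost by the counting rule, with any threshold and any radius at most $\rho$. Under $(\pi_0,\pi_\delta)$ the count is binomial $(m,\delta)$. Under the normal pair $(\pi_{2\delta/K},\pi_{2\delta})$, the first sample misses at least half of the $R$ light points with probability at least $1-4n\delta/(KR)$. In that event the count is stochastically at least binomial $(m,\delta)$. Error probabilities of at most $1/4$ therefore require $n\ge KR/(6\delta)$.

**4. Detection at an unknown resolution.** The rule of §2 needs a bound on $N$ in order to control false alarms. When $m=n$ we can dispense with it, by comparing each score with the score obtained from a part of the second sample.

Let $m=n\ge3$, $t=n/(8K)$ and $h=\lceil2\log_2n\rceil$. From the first sample form a Poisson process $\Pi$ of intensity $Kt\mu$. Keep the $Y_i$ with $i\le n/2$, and from the others form independent Poisson processes $\Pi'$ and $\Pi''$ of intensity $t\nu$. As before, the observations run out with probability $O(1/n)$.

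For a radius $r\ge0$ and positive integers $k\le n/2$ and $L\le n$, define

$$\mathcal I=\{i\le k:\Pi''(A(Y_i,r))\le16h\},\qquad H^{(i)}=\bigcup_{l\in\mathcal I,\ l<i}A(Y_l,r),$$

$$B_i=A(Y_i,r)\setminus H^{(i)},\qquad T=\sum_{i\in\mathcal I}\big[w_L(\Pi(B_i))-w_L(\Pi'(B_i))\big].$$

We give an alarm in either of two cases:

(a) some ball $A(Y_i,r)$, $i\le n/2$, contains no point of $\Pi$ and at least $h$ points of $\Pi'$;

(b) $T>9^L\big(4+8\sqrt{|\mathcal I|\log n}\big)$ for some $r$, $k$ and $L$.

Only $r=0$ and the observed interpoint distances have to be tried.

THEOREM 3. *Let $K\ge1$. In any separable metric space, if $\nu\le K\mu$, the probability of an alarm is at most $C_0/n$, where $C_0$ is absolute.*

*Moreover, for every $\varepsilon>0$ there is a constant $C$, depending only on $\varepsilon$, such that an alarm has probability at least $1-\varepsilon$ whenever, for some $\rho$ and $N$,*

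$$\nu\{y:\operatorname{dist}(y,S)>\rho\}\ge\frac{CKN}{n\log N},\tag{9}$$

*where $N\ge(\log n)^{10}$ and the support of $\nu$ has $\rho$-packing number at most $N$.*

*Proof.* Condition on $\Pi''$ and the $Y_i$, $i\le n/2$. For fixed $r,k,L$, the sets $B_i$, $i\in\mathcal I$, are disjoint. So $T$ is a sum of independent terms, each bounded in absolute value by $2\cdot9^L$, and its conditional mean is

$$\bar T=\sum_{i\in\mathcal I}\big[\varphi(Kt\mu(B_i))-\varphi(t\nu(B_i))\big].$$

Hoeffding's inequality [9] gives, conditionally,

$$P\Big\{|T-\bar T|>8\cdot9^L\sqrt{|\mathcal I|\log n}\Big\}\le2n^{-8}.\tag{10}$$

Suppose that $\nu\le K\mu$. Then $\Pi$ contains an independent copy of $\Pi'$. Given the superposition of this copy and $\Pi'$, the origins of its points are decided by independent fair coins. Order the points by distance from $Y_i$, breaking ties without regard to origin. If (a) occurs for $Y_i$, the first $h$ points all come from $\Pi'$. Thus (a) has probability at most $n2^{-h}\le1/n$.

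As for (b), we have $\bar T\le0$ because $\varphi$ is decreasing. To handle all radii at once, let $\zeta$ be the sum over $i\le n/2$ of the images of $Kt\mu+t\nu$ under $\operatorname{dist}(Y_i,\cdot)$. Its mass is at most $n^2$. Cut $[0,\infty)$ at quantiles of $\zeta$ and at the radii where an index leaves $\mathcal I$. This gives $O(n^5)$ pieces, each a single point or an interval of $\zeta$-measure at most $n^{-3}$, on each of which $\mathcal I$ is constant for every $k$.

The number of points of $\Pi+\Pi'$ whose distance from some $Y_i$ lies in a given interval is Poisson, with mean at most the $\zeta$-measure of that interval. Hence, except with probability $n^{-3}n^2$, this number is at most one for every interval. In that event, between two radii in the same piece, at most one point leaves a set $B_i$ or enters another, and $T$ changes by at most $4\cdot9^L$. Apply (10) to one radius from each piece and to all $k$ and $L$. There are $O(n^7)$ choices, so (b) has probability $O(1/n)$.

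Now assume (9), and call its right side $\delta$. Since $\delta\le1$, we have $n\ge C$. Thus $n$ and $N$ are as large as we please when $C$ is large. Take

$$r=\rho,\qquad L=\lceil(\log N)/20\rceil,\qquad M=\sqrt N,\qquad k=\lceil M/\delta\rceil .$$

Then $L\le n$, $k\le n/C+1\le n/2$ and $h=O(N^{0.1})$. Also (6) holds with $\eta=160/C$.

Put $v_i=t\,\nu(A(Y_i,\rho))$. By the Chernoff bounds for Poisson variables, except with probability $O(1/n)$ the following implications hold for all $i\le k$:

$$v_i\ge4h\Rightarrow\Pi'(A(Y_i,\rho))\ge h,\qquad v_i<4h\Rightarrow i\in\mathcal I,\qquad v_i>64h\Rightarrow i\notin\mathcal I .$$

Except with probability $32/M$, at least $3M/4$ of $Y_1,\dots,Y_k$ lie at distance more than $\rho$ from $S$. Unless (a) occurs, the first two implications put all their indices in $\mathcal I$.

By (3) and (6), the expected number of $i\le k$ with $v_i\le64h$ is at most $350\eta MLh$. So, outside a further event of probability $350\eta$, we have $|\mathcal I|\le MLh$ and

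$$\nu(H^{(i)})\le\frac{64MLh^2}t\le\frac{64\eta\delta L^2h^2}{\sqrt N}\le\eta\delta\qquad(i\le k).$$

Since $H^{(i)}$ is independent of $Y_i$, (5) and (6) give

$$E\sum_{i\le k}\varphi(t\nu(B_i))\,I_{\{\nu(H^{(i)})\le\eta\delta\}}\le6k\eta\delta\le12\eta M .$$

This sum exceeds $M/4$ with probability at most $48\eta$.

Outside all the exceptional events, either (a) occurs, or $\bar T\ge M/2$ and

$$9^L\big(4+16\sqrt{|\mathcal I|\log n}\big)=O\big(N^{0.46}\sqrt{\log N}\big)<M/2 .$$

In the second case (b) occurs, unless the event in (10) does. The total probability of the exceptions is $O(\eta+1/M+1/n)$, which is less than $\varepsilon$ for large $C$. Q.E.D.

By Corollary 1, when $K\ge2$, $N$ is the packing number of the space and the right side of (9) is at most $1/2$, that side cannot be lowered by more than a constant factor. This holds even for rules that are told $\rho$, $\delta$ and $N$.

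**5. Two problems without a resolution.** A common way to monitor $d$ sensors is to check whether each reading stays within its normal range. The readings may be dependent in any way.

COROLLARY 2. *Let $\mathcal X=\mathbb R^d$, $K\ge2$ and $0<\delta\le1/2$. Take as the alternative that $\nu$ has mass at least $\delta$ outside the smallest product of closed intervals containing $S$. Then (1) with $N=d$ is necessary and sufficient, up to absolute constants, for both error probabilities to be at most $1/4$.*

*Proof.* Use the $2d$ neighborhoods $\{x:x_j\ge y_j\}$ and $\{x:x_j\le y_j\}$ in Theorem 1. For each of them a separated set has at most one point, and every $y$ outside the product of intervals is abnormal. For necessity, apply Theorem 2 to unit masses at the origin and at the $d$ coordinate vectors. Q.E.D.

Our last result concerns convex supports. Uniform observations determine a convex body in measure at the optimal rate $n^{-2/(d+1)}$ [3]. For uniform observations, faster rates are known for the volume [1] and for tests about a Hölder boundary [16]. Here $\mu$ need not be uniform, or even have a density.

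COROLLARY 3. *Let $\mathcal X$ be the Euclidean unit ball of $\mathbb R^d$, $d\ge2$, and let $m=n$. Fix $K\ge2$ and $\beta\ge2/\operatorname{vol}(\mathcal X)$. Take as the alternative that $S$ is convex, $\nu$ has a density bounded by $\beta$, and $\nu(S^c)\ge\delta$. As $n\to\infty$, the infimum of the $\delta$ for which this alternative can be separated from $H_0$, with both error probabilities at most $1/4$, is of exact order*

$$(n\log n)^{-2/(d+1)} .$$

*Proof.* Constants may depend on $d$, $K$ and $\beta$. For $\rho\le1$, the points outside $S$ and within distance $\rho$ of it have volume $O(\rho)$. If $\rho$ is a small multiple of $\delta$, the alternative thus implies $\nu\{y:\operatorname{dist}(y,S)>\rho\}\ge\delta/2$.

Following a construction of Dudley [6], take a $\sqrt\rho$-net $z_1,\dots,z_J$ of the sphere of radius $2$, with $J\asymp\rho^{-(d-1)/2}$. Put

$$A_j(y)=\{x:\|x-z_j\|\le\|y-z_j\|\}.$$

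Then $N_j=1$ and $N=J$.

If $\operatorname{dist}(y,S)>\rho$, there is a unit vector $u$ with $\langle x-y,u\rangle\le-\rho$ for all $x\in S$. The ray from $y$ in direction $u$ meets the sphere at a point $z=y+su$ with $s\ge1$. Choose $z_j$ within $\sqrt\rho$ of $z$. For $x\in S$,

$$\|x-z_j\|^2-\|y-z_j\|^2\ge\|x-y\|^2+2\rho-2\sqrt\rho\,\|x-y\|\ge\rho .$$

So $A_j(y)$ misses $S$. Hence $\theta\ge\delta/2$, and Theorem 1 applies with $N\asymp\delta^{-(d-1)/2}$.

For the converse, take $R\asymp g^{-(d-1)/2}$ disjoint closed caps of the ball, each of height $g$. Their total volume is of order $g$. Let $\sigma_i$ be uniform on the $i$th cap, and let $\sigma_0$ be uniform on the rest of the ball. Every $\mu$ in Theorem 2 then has convex support. If $g$ is a sufficiently large multiple of $\delta$ and $\delta$ is small, every $\nu$ there has density at most $\beta$. Thus Theorem 2 applies with $R\asymp\delta^{-(d-1)/2}$.

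Finally, put $\delta=\kappa(n\log n)^{-2/(d+1)}$ with $\kappa$ fixed. Then $n\delta\to\infty$, and the logarithms in Theorems 1 and 2 are asymptotic to $\frac{d-1}{d+1}\log n$. Both $N/\delta$ and $R/\delta$ are of order $\kappa^{-(d+1)/2}n\log n$. For large $n$, the conditions of Theorem 1 therefore hold if $\kappa$ is large, and the conclusion of Theorem 2 fails if $\kappa$ is small. Q.E.D.
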